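# Critical point theory for optimization problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a critical point theory for optimization problems with equilibrium constraints
$$0\in g(x)+\partial\varphi(q(x)),$$
where $g$ and $q$ are $C^1$ mappings between Hilbert spaces and $\varphi$ is convex. Under a retraction qualification condition, every point with zero weak slope satisfies a multiplier rule expressed by the strict graphical derivative of $\partial\varphi$. Together with a Palais-Smale condition, this gives deformation, mountain pass, and multiplicity theorems. For finite-dimensional complementarity constraints over a symmetric cone we compute the rule and show that, under linear independence, it characterizes the critical points. In the semidefinite case it is a spectral condition, strictly sharper than the known C-stationarity conditions. For symmetric cones we also find the Morse index of a nondegenerate stationary point ($C^2$ data), prove that nondegeneracy is generic ($C^\infty$ data), and obtain the Morse relations.

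*Keywords:* variational analysis, equilibrium constraints, Palais-Smale condition, weak slope, semidefinite complementarity, Morse index

*MSC 2020:* 49J52, 49J53, 58E05, 90C22, 90C33

## 1. Introduction

The subject of this paper is the class of optimization problems
$$\text{(1.1)}\qquad \text{minimize } J(x):=\sigma(f(x))\quad\text{subject to}\quad 0\in g(x)+\partial\varphi(q(x)),\quad c(x)\in\Omega .$$
Here $f\colon X\to Z$, $g,q\colon X\to Y$, and $c\colon X\to W$ are $C^1$ mappings between real Hilbert spaces. The function $\varphi$ is proper, convex, and lower semicontinuous, $\sigma$ is convex and Lipschitz continuous, and $\Omega$ is nonempty, closed, and convex. The model covers variational inequalities, conic complementarity systems, and scalarizations of vector objectives. Its equilibrium constraint has one of the composite subdifferential forms singled out by Bao and Mordukhovich [1, Remark 4.5].

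The paper [1] uses a single coderivative expression for two purposes: it states a necessary optimality condition, and it defines a Palais-Smale condition for the existence of minimizers. In smooth analysis the Palais-Smale condition gives much more, since it forces every change in the topology of the sublevel sets to occur at a stationary point. The coderivative rule of [1], known as M-stationarity, cannot serve this purpose. For example, consider
$$\text{minimize } (x_1-1)^2+(x_2-1)^2\quad\text{subject to}\quad 0\le x_1\perp x_2\ge 0 .$$
The feasible set is connected and there are two strict minimizers, yet no third point is M-stationary. We therefore ask: *which multiplier rule describes the topology of a problem with equilibrium constraints?*

For finitely many scalar complementarity constraints satisfying linear independence, Jongen, Rückmann and Shikhman [12] showed that the answer is the C-stationarity of Scheel and Scholtes [19]. They also found the Morse index; see [16] for related results. Notions of C-stationarity for the semidefinite and second-order cones were introduced in [7] and [21]. These notions, like the critical point theory of Chang [3], rest on Clarke's convexified derivatives. Example 5.7 below shows that convexification admits semidefinite multipliers at points which are not critical.

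We obtain the following results.

- For (1.1), under the qualification condition of Definition 3.2, critical points satisfy the multiplier rule in which the coderivative of $\partial\varphi$ is replaced by its *strict graphical derivative* (Theorem 3.5). No normal compactness is imposed. With the corresponding Palais-Smale condition, this gives existence theorems for stationary points that need not be minimizers (Theorem 4.2).
- For complementarity over any symmetric cone we compute this rule (Theorem 5.1). Under linear independence it is *necessary and sufficient* for criticality (Theorem 5.4).
- In the same setting, with $C^2$ data, the Morse index of a nondegenerate stationary point is the index along its stratum plus the number of negative eigenvalues of a Lyapunov operator built from the multipliers (Theorem 5.4). For $C^\infty$ data nondegeneracy is generic (Theorem 5.5).

The semidefinite case is particularly explicit. Let $a_0,b_0$ be the blocks of the two multipliers on the common kernel of the complementary matrices. The trace condition $\operatorname{tr}(a_0b_0)\ge0$ of [7] has to be replaced by the requirement that $(a_0,b_0)$ be a limit of pairs whose product has distinct positive eigenvalues. When $a_0b_0$ itself has eigenvalues $0<\lambda_1<\dots<\lambda_m$, each $\lambda_j$ carries a sign, and a negative sign contributes $j$ to the index. To our knowledge these results are new already for $2\times2$ matrices. For a general convex $\varphi$ we prove only the necessity of the rule.

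Section 2 collects the tools that we use. Section 3 derives the multiplier rule, and Section 4 gives the existence theorems. Section 5 treats symmetric cones.

We write $\Xi$ for the feasible set of (1.1), which is assumed nonempty, and put $\Xi_\alpha:=\{x\in\Xi\colon J(x)\le\alpha\}$. The normal cone of convex analysis is $N(\cdot;\Omega)$. Homology is singular, with coefficients in a fixed field $\mathbb F$.

## 2. Tools of variational analysis

Let $Q\colon Y\rightrightarrows Y$ and $(\bar y,\bar v)\in\operatorname{gph}Q$. The *strict graphical derivative* is defined by letting $a\in D_*Q(\bar y,\bar v)(b)$ if there are $t_k\downarrow0$ and points $(y_k,v_k),(y_k',v_k')\in\operatorname{gph}Q$, converging in norm to $(\bar y,\bar v)$, such that
$$t_k^{-1}(y_k'-y_k,\;v_k'-v_k)\to(b,a)\quad\text{weakly}.$$
In finite dimensions this is the usual construction [14], [18]. Its graph is then the *paratingent cone* to $\operatorname{gph}Q$, that is, the cone of limits of rescaled chords. A $C^1$ diffeomorphism transforms paratingent cones by its derivative.

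The proximal mapping $P:=(I+\partial\varphi)^{-1}$ is nonexpansive. It is the gradient of the convex function $\psi:=(\varphi+\frac12\|\cdot\|^2)^*$. Put
$$r(x):=q(x)-g(x),\qquad \varrho(x):=\|P(r(x))-q(x)\|+\operatorname{dist}(c(x);\Omega).$$
The residual $\varrho$ is locally Lipschitzian and $\Xi=\varrho^{-1}(0)$. In particular, $\Xi$ is closed.

Next let $h$ be a continuous function on a metric space $(S,d)$. The *weak slope* $|dh|(\bar x)$ of [5], [6] is the supremum of all $\gamma\ge0$ with the following property: there are $\delta>0$ and a continuous mapping $\eta\colon B_\delta(\bar x)\times[0,\delta]\to S$ such that
$$d(\eta(x,s),x)\le s,\qquad h(\eta(x,s))\le h(x)-\gamma s .$$
The point $\bar x$ is *critical* if $|dh|(\bar x)=0$. Local minimizers are critical, and the critical set is closed. Two more properties are immediate from the definition.

- **(W1)** If $h_1$ is $\varepsilon$-Lipschitzian near $\bar x$, then $|d(h+h_1)|(\bar x)\ge|dh|(\bar x)-\varepsilon$.
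- **(W2)** If $\chi$ is a Lipschitzian homeomorphism onto a neighborhood of $\chi(x')$ and $x'$ is not critical for $h\circ\chi$, then $\chi(x')$ is not critical for $h$.

Write $S_\alpha:=\{h\le\alpha\}$. The *critical groups* at $\bar x$ are
$$C_j(h,\bar x):=H_j\big(S_{h(\bar x)}\cap U,\;(S_{h(\bar x)}\cap U)\setminus\{\bar x\}\big),$$
where $U$ is any neighborhood of $\bar x$. They vanish if $\bar x$ is not critical [4]. We use the following results of [4], [5], [6].

**Theorem 2.1** (metric critical point theory). *Let $S$ be complete. Assume that every sequence along which $h$ is bounded and $|dh|\to0$ has a convergent subsequence.*

(a) *If $[\alpha,\beta]$ contains no critical value, then the inclusion $S_\alpha\subset S_\beta$ is a homotopy equivalence.*

(b) *If the infimum of $\max h$ over the paths joining $x_0$ to $x_1$ is finite and exceeds $\max\{h(x_0),h(x_1)\}$, then it is a critical value.*

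(c) *If $h$ is bounded from below, then it attains its minimum. If also $S$ is locally contractible, then the number of critical points is at least the Lusternik-Schnirelmann category $\operatorname{cat}S$.*

(d) *Let $\alpha<\beta$ be noncritical values. Assume that there are finitely many critical points $x_i$ with values in $(\alpha,\beta)$, and that their critical groups have finite total dimension. Then*
$$\sum_{i,j}\dim C_j(h,x_i)\,t^j=\sum_j\dim H_j(S_\beta,S_\alpha)\,t^j+(1+t)R(t)$$
*for a polynomial $R$ with nonnegative integer coefficients.*

By critical points of (1.1) we mean those of the restriction $J_\Xi$ of $J$ to $\Xi$.

## 3. Necessary conditions for critical points

For $x\in\Xi$ define the multiplier set
$$\Lambda(x):=\big\{(a,b,w)\colon a\in D_*(\partial\varphi)(q(x),-g(x))(b),\ w\in N(c(x);\Omega)\big\}.$$
For any $x\in X$ put
$$E(x;z,a,b,w):=\nabla f(x)^*z-\nabla q(x)^*a-\nabla g(x)^*b+\nabla c(x)^*w .$$

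**Definition 3.1** (stationarity). A point $x\in\Xi$ is *stationary* if
$$\text{(3.1)}\qquad E(x;z,a,b,w)=0\quad\text{for some } z\in\partial\sigma(f(x)),\ (a,b,w)\in\Lambda(x).$$
We denote by $\nu(x)$ the infimum of $\|E(x;z,a,b,w)\|$ over $z\in\partial\sigma(f(x))$ and $(a,b,w)\in\Lambda(x)$.

**Definition 3.2** (retraction qualification condition). This condition holds at $\bar x\in\Xi$ if there are a neighborhood $U$ of $\bar x$, a number $\kappa>0$, and a continuous mapping $\pi\colon U\to\Xi$ such that $\|\pi(x)-x\|\le\kappa\varrho(x)$ on $U$.

Verifiable sufficient conditions are given in Proposition 3.6.

A primal derivative can act on multipliers in (3.1) because $P$ is a gradient. Indeed, the nonsmooth function $\langle p,P(\cdot)\rangle$ is the uniform limit of the $C^1$ functions $t^{-1}[\psi(\cdot+tp)-\psi(\cdot)]$, whose gradients are difference quotients of $P$. Related links between primal and dual objects are the derivative-coderivative inclusion of Rockafellar and Zagrodny [18, Theorem 13.57] and the microlocal estimate of Kashiwara and Schapira [13, Corollary 6.4.3]. We use neither of them.

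The next lemma carries out this approximation with a variable multiplier $p$. Put
$$\Phi(x):=\big(f(x),\,P(r(x))-q(x),\,c(x)\big)\in Z\times Y\times W .$$

**Lemma 3.3** (smoothing by difference quotients). *Let $\theta$ be a convex $\ell$-Lipschitzian function on $Z\times Y\times W$, and let $H:=\theta\circ\Phi$. There are $C^1$ functions $H_t$, $t>0$, with*
$$H-t\ell^2\le H_t\le H$$
*such that $\nabla H_t(x)$ is continuous in $(x,t)$. Moreover, $\nabla H_t(x)=E(x;z,a,b,w)$, where*
$$\text{(3.2)}\qquad (z,p,w)\in\partial\theta(\xi),\quad \|\xi-\Phi(x)\|\le3t\ell,\quad b=\frac{P(r(x)+tp)-P(r(x))}{t},\quad a=p-b .$$

**Proof.** For $\lambda=(z,p,w)$ let
$$\mathcal L(x,t,\lambda):=\langle z,f(x)\rangle-\langle p,q(x)\rangle+\langle w,c(x)\rangle+\frac{\psi(r(x)+tp)-\psi(r(x))}{t}-t\|\lambda\|^2 ,$$
and define $H_t(x):=\sup_\lambda[\mathcal L(x,t,\lambda)-\theta^*(\lambda)]$.

The domain of $\theta^*$ lies in the ball of radius $\ell$. The difference quotient of $\psi$ exceeds $\langle p,P(r(x))\rangle$ by a number in $[0,t\|p\|^2/2]$. Hence
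$$\langle\lambda,\Phi(x)\rangle-t\|\lambda\|^2\le\mathcal L(x,t,\lambda)\le\langle\lambda,\Phi(x)\rangle ,$$
which gives the bounds on $H_t$.

We have
$$\nabla_\lambda\mathcal L=\big(f(x),\,P(r(x)+tp)-q(x),\,c(x)\big)-2t\lambda .$$
Since $P$ is nonexpansive, $\mathcal L$ is strongly concave in $\lambda$ with modulus $t$. Thus the supremum is attained at a unique $\lambda=\lambda(x,t)$, and $\xi:=\nabla_\lambda\mathcal L(x,t,\lambda)$ belongs to $\partial\theta^*(\lambda)$. This proves the first two relations in (3.2).

For $\lambda'=\lambda(x',t')$, strong concavity and the monotonicity of $\partial\theta^*$ yield
$$t'\|\lambda'-\lambda\|\le\|\nabla_\lambda\mathcal L(x',t',\lambda)-\nabla_\lambda\mathcal L(x,t,\lambda)\| .$$
So the maximizer is continuous in $(x,t)$.

The increment $H_t(x')-H_t(x)$ lies between the increments of $\mathcal L(\cdot,t,\lambda(x,t))$ and $\mathcal L(\cdot,t,\lambda(x',t))$ from $x$ to $x'$. Since $\nabla_x\mathcal L$ is jointly continuous, $H_t$ is Fréchet differentiable with $\nabla H_t(x)=\nabla_x\mathcal L(x,t,\lambda(x,t))$. The last expression equals $E(x;z,a,b,w)$. $\square$

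**Lemma 3.4** (continuous descent). *In the setting of Lemma 3.3, suppose that $\|\nabla H_t(x)\|>\gamma>0$ on an open set $O\subset X\times(0,\infty)$. Consider the triples $(x,t,s)$, $s\ge0$, such that the closed ball $B_s(x)$ satisfies $B_s(x)\times\{t\}\subset O$. On this set of triples there is a continuous mapping $\eta$ with*
$$\|\eta(x,t,s)-x\|\le s,\qquad H(\eta(x,t,s))\le H(x)-\gamma s+t\ell^2 .$$

**Proof.** A partition of unity gives a locally Lipschitzian field $v\colon O\to X$ with $\|v\|\le1$ and $\langle\nabla H_t(x),v(x,t)\rangle<-\gamma$. The solution of $\dot y=v(y,t)$, $y(0)=x$, stays in $B_s(x)$ up to time $s$ and therefore exists on $[0,s]$. Put $\eta(x,t,s):=y(s)$. Then $H_t(\eta)\le H_t(x)-\gamma s$, and it remains to use the bounds on $H_t$. $\square$

We apply these lemmas to
$$\theta(z,y,w)=\epsilon\sigma(z)+\omega\|y\|+\omega\operatorname{dist}(w;\Omega),\qquad \epsilon\in\{0,1\},\ \omega>0,$$
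so that $H=\epsilon J+\omega\varrho$. Let $x_k\to\bar x\in\Xi$ and $t_k\to0$. The corresponding elements $(z_k,a_k,b_k,w_k)$ in (3.2) are bounded, so a subsequence converges weakly to some $(z,a,b,w)$. Along this subsequence,
$$\text{(3.3)}\qquad z\in\epsilon\,\partial\sigma(f(\bar x)),\quad (a,b,w)\in\Lambda(\bar x),\quad \nabla H_{t_k}(x_k)\to E(\bar x;z,a,b,w)\ \text{ weakly}.$$

Indeed, the inclusions for $z$ and $w$ follow by passing to the limit in the subgradient inequality for $\theta$. The pair $t_k(b_k,a_k)$ is the difference of the points $(P(y),y-P(y))\in\operatorname{gph}\partial\varphi$ at $y=r(x_k)+t_kp_k$ and $y=r(x_k)$. Both points converge to $(q(\bar x),-g(\bar x))$, which gives the inclusion for $a$. The last assertion holds because the derivatives of the data converge in norm.

**Theorem 3.5** (multiplier rule for critical points). *Let the retraction qualification condition hold at $\bar x\in\Xi$. Then*
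$$\text{(3.4)}\qquad \nu(\bar x)\le|dJ_\Xi|(\bar x).$$
*If $\bar x$ is critical, then it is stationary.*

**Proof.** Let $m>0$ be a Lipschitz constant of $J$ near $\bar x$. Fix $\omega\ge m\kappa$, take $H=J+\omega\varrho$, and put
$$\gamma_\omega:=\liminf_{x\to\bar x,\ t\downarrow0}\|\nabla H_t(x)\| .$$
By (3.3) and the weak lower semicontinuity of the norm, there are $z\in\partial\sigma(f(\bar x))$ and $(a,b,w)\in\Lambda(\bar x)$ with $\|E(\bar x;z,a,b,w)\|\le\gamma_\omega$. It suffices to show that
$$\text{(3.5)}\qquad \gamma_\omega\le(1+m\kappa/\omega)\,|dJ_\Xi|(\bar x).$$
At a critical point this gives (3.1), and in general it gives (3.4) as $\omega\to\infty$.

We may assume that $\gamma_\omega>0$. Take $\gamma\in(0,\gamma_\omega)$. For $x\in\Xi$ near $\bar x$ and small $s>0$, Lemma 3.4 defines $y:=\eta(x,s^2,s)$. Setting $y:=x$ for $s=0$ keeps $y$ continuous in $(x,s)$. We have
$$J(y)+\omega\varrho(y)\le J(x)-(\gamma-\ell^2s)s .$$
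When $\ell^2s<\gamma$, this implies $\omega\varrho(y)\le J(x)-J(y)\le ms$. Hence the feasible point $\pi(y)$ satisfies
$$\|\pi(y)-x\|\le(1+m\kappa/\omega)s,$$
$$J(\pi(y))\le J(y)+m\kappa\varrho(y)\le J(x)-(\gamma-\ell^2s)s .$$
Rescaling $s$ and restricting it to arbitrarily short intervals, we obtain $|dJ_\Xi|(\bar x)\ge\gamma/(1+m\kappa/\omega)$. This proves (3.5). $\square$

The first condition below is the counterpart, for the strict derivative, of the Fredholm qualification condition in [1, Remark 3.5]. The second covers the control of strongly monotone variational inequalities in infinite dimensions.

**Proposition 3.6** (sufficient conditions for qualification). *The retraction qualification condition holds at $\bar x\in\Xi$ in each of the following cases.*

(a) *The spaces $Y$ and $W$ are finite-dimensional, and*
$$\text{(3.6)}\qquad \big[(a,b,w)\in\Lambda(\bar x),\ E(\bar x;0,a,b,w)=0\big]\Longrightarrow(a,b,w)=0 .$$

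(b) *We have $X=W\times Y$, $c(u,y)=u$, and $q(u,y)=y$, and there is $\varepsilon>0$ with $\langle\nabla_yg(\bar x)y,y\rangle\ge\varepsilon\|y\|^2$ for all $y$.*

**Proof.** (a) Take $H=\varrho$, so that $\ell^2=2$. If $t<\varrho(x)/7$, then the point $\xi$ in (3.2) satisfies $\theta(\xi)\ge\varrho(x)-6t>0$. Consequently $\|a+b\|=1$ or $\|w\|=1$. By (3.3), (3.6), and finite dimensionality, there are $\gamma,\delta>0$ such that $\|\nabla H_t(x)\|>\gamma$ on
$$O:=\{(x,t)\colon\|x-\bar x\|<\delta,\ 0<t<\varrho(x)/7\}.$$
We may assume that $\varrho$ has a Lipschitz constant $m\ge\gamma$ on $B_\delta(\bar x)$.

Let $\varepsilon:=\min\{1/15,\gamma/(8m)\}$. For $\|x-\bar x\|<\delta/2$ define
$$T(x):=\eta\big(x,\ \varepsilon\varrho(x),\ \varrho(x)/(2m)\big)\ \text{ if }\varrho(x)>0,\qquad T(x):=x\ \text{ otherwise}.$$
Lemma 3.4 applies because $\varrho\ge\varrho(x)/2$ on the ball of radius $\varrho(x)/(2m)$ around $x$. The mapping $T$ is continuous, and
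$$\|T(x)-x\|\le\frac{\varrho(x)}{2m},\qquad \varrho(T(x))\le\Big(1-\frac{\gamma}{4m}\Big)\varrho(x).$$
On a smaller neighborhood of $\bar x$ all iterates of $T$ are therefore defined and converge uniformly. Their limit $\pi$ takes values in $\Xi$ and satisfies $\|\pi(x)-x\|\le2\varrho(x)/\gamma$.

(b) The linearization of $g+\partial\varphi$ in $y$ is maximal monotone and strongly monotone, so it has a single-valued Lipschitzian inverse. By Robinson's implicit function theorem [17], [8, Section 5F], the inclusion $d\in g(u,y)+\partial\varphi(y)$ has a locally unique solution $y=s(u,d)$, which is Lipschitzian near $(\bar u,0)$.

For $x=(u,y)$ near $\bar x$ put $y':=P(y-g(u,y))$. Then $y'=s(u,d)$ with
$$d=y-y'+g(u,y')-g(u,y),\qquad \|d\|\le \text{const}\cdot\|y-y'\| .$$
Let $u'$ be the projection of $u$ onto $\Omega$. Since $\varrho(x)=\|y-y'\|+\|u-u'\|$, the mapping $\pi(x):=(u',s(u',0))$ has the required properties. $\square$

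## 4. Existence of stationary points

The next condition is modeled on [1, (3.14)], with the strict derivative in place of the coderivative.

**Definition 4.1** (Palais-Smale condition). This condition holds in (1.1) if every sequence $\{x_k\}\subset\Xi$ such that $\{J(x_k)\}$ is bounded and $\nu(x_k)\to0$ has a convergent subsequence.

**Theorem 4.2** (deformation, mountain pass, and multiplicity). *Assume the Palais-Smale condition, and let the retraction qualification condition hold at every feasible point.*

(a) *If no stationary point has its value in $[\alpha,\beta]$, then the inclusion $\Xi_\alpha\subset\Xi_\beta$ is a homotopy equivalence.*

(b) *If the infimum of $\max J$ over the feasible paths joining $x_0$ to $x_1$ is finite and exceeds $\max\{J(x_0),J(x_1)\}$, then it is the value of $J$ at a stationary point.*

(c) *If $J$ is bounded from below on $\Xi$, then (1.1) has a minimizer and at least $\operatorname{cat}\Xi$ stationary points.*

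**Proof.** The metric space $\Xi$ is complete. By (3.4), the function $J_\Xi$ satisfies the compactness assumption of Theorem 2.1. The homotopy $(x,s)\mapsto\pi((1-s)x+s\bar x)$ shows that $\Xi$ is locally contractible at each $\bar x$. It remains to apply Theorem 2.1 and to recall from Theorem 3.5 that critical points are stationary. $\square$

**Remark 4.3** (vector objectives and two set-valued terms). Let $\Theta\ne Z$ be a closed convex cone, $e\in\operatorname{int}\Theta$, and $z_0\in Z$. The function $\sigma(z):=\min\{\alpha\colon z\in z_0+\alpha e-\Theta\}$ of [11] is convex and Lipschitzian. With this choice,
$$\Xi_\alpha=\{x\in\Xi\colon f(x)\in z_0+\alpha e-\Theta\},$$
and minimizers of $J$ are weak minimizers of $f$. The multiplier $z$ in (3.1) satisfies $-z\in N(0;\Theta)$ and $\langle z,e\rangle=1$.

A constraint $0\in\partial\varphi_1(x)+\partial\varphi_2(x)$, in which both terms are set-valued, fits (1.1) in the variables $(x,y)$. One takes $q=(x,x)$, $g=(-y,y)$, and $\varphi(y_1,y_2)=\varphi_1(y_1)+\varphi_2(y_2)$.

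## 5. Exact conditions and Morse indices for symmetric cones

In this section $X$ is finite-dimensional, $f$ is real-valued, and we consider the problem
$$\text{(5.1)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad K\ni q(x)\perp g(x)\in K,\quad c(x)\in\Omega .$$
Here $\Omega$ is a finite product of copies of $\mathbb R_+$ and $\{0\}$. The cone $K$ is *symmetric*, that is, it is the cone of squares in a Euclidean Jordan algebra $(V,\circ)$ with unit $e$. This includes all products of orthants, second-order cones, and semidefinite cones. Problem (5.1) is the case of (1.1) in which $\varphi$ is the indicator function of $K$.

We recall some facts from [9]. The Lyapunov operator $L(h)v:=h\circ v$ is self-adjoint. Its exponential $e^{L(h)}$ maps $K$ onto itself and preserves rank. For symmetric matrices,
$$h\circ v=\tfrac12(hv+vh),\qquad e^{L(h)}v=e^{h/2}ve^{h/2}.$$
Let $z_\pm$ be the projections of $\pm z$ onto $K$. The complementarity set is
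$$\Gamma:=\{(u,v)\in K\times K\colon\langle u,v\rangle=0\}=\{(z_+,z_-)\colon z\in V\}.$$
It is invariant under the mappings $(u,v)\mapsto(e^{L(h)}u,e^{-L(h)}v)$.

Fix $(\bar u,\bar v)\in\Gamma$. The operators $L(\bar u)$ and $L(\bar v)$ commute and are positive semidefinite. Their common kernel $V_0$ is a Euclidean Jordan algebra with cone $K\cap V_0$, and we denote its complementarity set by $\Gamma_0$. The operator $L(\bar u+\bar v)$ is invertible on $V_1:=V_0^\perp$. We write $a_0$ for the projection of $a\in V$ onto $V_0$. Define
$$\mathcal C^\circ:=\big\{(e^{L(k)}d,\ e^{-L(k)}d)\colon k,d\in V_0,\ L(d)\text{ is invertible on }V_0\big\},\qquad \mathcal C:=\operatorname{cl}\mathcal C^\circ .$$
The determinant of $L(d)$ on $V_0$ is a nonzero polynomial in $d$. Hence dropping the invertibility requirement does not change the closure.

**Theorem 5.1** (strict derivative for symmetric cones). *For $(\bar u,\bar v)\in\Gamma$ one has $a\in D_*N(\cdot;K)(\bar u,-\bar v)(b)$ if and only if*
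$$\text{(5.2)}\qquad a\circ\bar u=b\circ\bar v\quad\text{and}\quad(a_0,b_0)\in\mathcal C .$$

**Proof.** The inclusion in question means that $(b,-a)$ belongs to the paratingent cone to $\Gamma$ at $(\bar u,\bar v)$.

*Step 1: the vertex.* The paratingent cone to the cone $\Gamma_0$ at the origin is $\operatorname{cl}(\Gamma_0-\Gamma_0)$. We claim that
$$\text{(5.3)}\qquad \operatorname{cl}(\Gamma_0-\Gamma_0)=\{(b,-a)\colon(a,b)\in\mathcal C\}.$$
All operations in this step are taken in the algebra $V_0$. The inclusion "$\supset$" follows from the identity $(d,-d)=(d_+,d_-)-(d_-,d_+)$ and the invariance of $\Gamma_0$.

For the converse, note that $(z_+,z_-)$ is the limit as $\varepsilon\downarrow0$ of $(u,\varepsilon^2u^{-1})$, where
$$u=\tfrac12\big((z^2+4\varepsilon^2e)^{1/2}+z\big).$$
It is thus enough to consider pairs $b=u'-u$, $a=\varepsilon^2(u^{-1}-u'^{-1})$ with $u,u'$ in the interior of the cone. The Nesterov-Todd scaling [15], [10] provides $h$ such that $e^{2L(h)}u^{-1}=u'$. Taking inverses gives $e^{2L(h)}u'^{-1}=u$. Subtracting, we get
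$$a=\varepsilon^2e^{-2L(h)}b=e^{2L(k)}b,\qquad k:=(\log\varepsilon)e-h .$$
With $d:=e^{L(k)}b$ this shows that $(a,b)\in\mathcal C$, and (5.3) follows.

*Step 2: a product chart.* For $h\in V_1$ and $u,v\in V_0$ put
$$\Psi(h,u,v):=\big(e^{L(h)}(\bar u+u),\ e^{-L(h)}(\bar v+v)\big).$$
Then $\Psi(V_1\times\Gamma_0)\subset\Gamma$. The derivative
$$\nabla\Psi(0)(h,u,v)=(h\circ\bar u+u,\ -h\circ\bar v+v)$$
is injective, since $h\circ\bar u$ and $h\circ\bar v$ lie in $V_1$ and $L(\bar u+\bar v)$ is invertible there.

The difference of the two components of $\Psi(h,z_+,z_-)$, $z\in V_0$, equals
$$\bar u-\bar v+L(\bar u+\bar v)h+z$$
plus a term whose Lipschitz constant tends to zero on shrinking neighborhoods of the origin. This difference is therefore a local homeomorphism from $V_1\times V_0$ to $V$. A point of $\Gamma$ is determined by the difference of its components. Hence $\Psi$ maps neighborhoods of the origin in $V_1\times\Gamma_0$ onto neighborhoods of $(\bar u,\bar v)$ in $\Gamma$.

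Add to $\Psi$ a variable $n$ from a complement of the range of $\nabla\Psi(0)$. We obtain smooth local coordinates $(h,u,v,n)$ on $V\times V$ in which
$$\text{(5.4)}\qquad \Gamma=V_1\times\Gamma_0\times\{0\}.$$

*Step 3: conclusion.* By (5.3) and (5.4), the pair $(b,-a)$ is paratingent if and only if
$$(a,b)=(h\circ\bar v+a_0,\ h\circ\bar u+b_0)\quad\text{with } h\in V_1,\ (a_0,b_0)\in\mathcal C .$$
If $a_0,b_0$ range over all of $V_0$, these pairs form a subspace of dimension $\dim V_1+2\dim V_0$. Since $L(\bar u)$ and $L(\bar v)$ commute, it is contained in $\{a\circ\bar u=b\circ\bar v\}$. The latter subspace is the orthogonal complement of
$$T:=\{(h\circ\bar u,\,-h\circ\bar v)\colon h\in V_1\},$$
so it has the same dimension. The two subspaces coincide, which gives (5.2). $\square$

The chart (5.4) also shows that the points of $\Gamma$ with prescribed ranks of both components form a smooth submanifold. Near $(\bar u,\bar v)$ it is given by $u=v=0$, $n=0$, and its tangent space is $T$.

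Now let $\bar x$ be feasible in (5.1), and take $(\bar u,\bar v)=(q(\bar x),g(\bar x))$. Equality constraints count as active. The *stratum* $\Sigma$ of $\bar x$ consists of the feasible points with the same ranks of $q$ and $g$ and the same active constraints as $\bar x$.

**Definition 5.2** (linear independence and nondegeneracy). *Linear independence* holds at $\bar x$ if the system
$$E(\bar x;0,a,b,w)=0,\qquad a\circ\bar u=b\circ\bar v,\qquad w_i=0\ \text{ for inactive } i$$
has only the zero solution. For $C^2$ data, a stationary point $\bar x$ is *nondegenerate* if linear independence holds and its unique multipliers satisfy the following conditions:

- $w_i\ne0$ for all active inequalities;
- $(a_0,b_0)=(e^{L(k)}d,e^{-L(k)}d)$ for some $k,d\in V_0$ with $L(d)$ invertible on $V_0$;
- the Hessian of $f|_\Sigma$ at $\bar x$ is nonsingular.

The *index* of such a point is
$$\text{(5.5)}\qquad \mu(\bar x):=\operatorname{ind}\nabla^2(f|_\Sigma)(\bar x)+\operatorname{ind}\big(L(d)|_{V_0}\big),$$
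where $\operatorname{ind}$ counts negative eigenvalues. Theorem 5.4 shows that $\mu(\bar x)$ does not depend on the choice of $k$ and $d$.

Linear independence implies (3.6) by Theorem 5.1. It also provides local coordinates on $X$. Let $\chi=(u,v,n)$ be the last three coordinate functions in (5.4). The adjoint of $\nabla\chi(\bar u,\bar v)$ is an isomorphism onto $T^\perp$. It sends $(\alpha,\beta,\cdot)$ to a pair $(a,b)$ with $a_0=\alpha$ and $b_0=\beta$, because $\nabla\Psi(0)(0,u,v)=(u,v)$.

Thus linear independence says that $\chi\circ(q,g)$ and the active components of $c$ together form a submersion at $\bar x$. Complete them to local coordinates by a variable $s$, and let $\tau$ denote the active inequality components of $c$. Near $\bar x$ the feasible set becomes
$$\text{(5.6)}\qquad \{(s,u,v,\tau)\colon(u,v)\in\Gamma_0,\ \tau\ge0\},$$
with the remaining coordinates equal to zero. The stratum $\Sigma$ is the $s$-space. By the chain rule and Theorem 5.1, the point $\bar x$ is stationary if and only if
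$$\text{(5.7)}\qquad \nabla_sf(0)=0,\qquad(\nabla_uf(0),\nabla_vf(0))\in\mathcal C,\qquad\nabla_\tau f(0)\ge0 .$$
In that case $(\nabla_uf(0),\nabla_vf(0))=(a_0,b_0)$, and the entries of $\nabla_\tau f(0)$ are the corresponding numbers $-w_i$.

**Lemma 5.3** (local model). *Let $F(s,u,v,\tau)$ be $C^2$ near the origin. Assume that $\nabla_sF(0)=0$, that $\nabla^2_{ss}F(0)$ is nonsingular, and that all entries of $\nabla_\tau F(0)$ are positive. Assume also that*
$$(\nabla_uF(0),\nabla_vF(0))=(e^{L(k)}d,e^{-L(k)}d)$$
*with $k,d\in V_0$ and $L(d)$ invertible on $V_0$. Then the origin is an isolated critical point of $F$ on the set (5.6). Its critical group is $\mathbb F$ in degree $\mu:=\operatorname{ind}\nabla_{ss}^2F(0)+\operatorname{ind}(L(d)|_{V_0})$ and zero in all other degrees.*

**Proof.** Assume that $F(0)=0$. Parametrize $\Gamma_0$ by
$$u=e^{-L(k)}(\zeta_+)^2,\qquad v=e^{L(k)}(\zeta_-)^2,\qquad\zeta\in V_0 .$$
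This is a homeomorphism from $V_0$ onto $\Gamma_0$. It is $C^1$, since spectral mappings generated by $C^1$ functions are $C^1$ [20]. By homogeneity its derivative is $O(\|\zeta\|)$. In this parametrization the linear part of $F$ in $(u,v)$ becomes a quadratic form:
$$\langle e^{L(k)}d,u\rangle+\langle e^{-L(k)}d,v\rangle=\langle d,\zeta^2\rangle=\langle L(d)\zeta,\zeta\rangle .$$
Regard $F$ as a $C^1$ function of $\xi=(s,\zeta)$ and $\tau$. Then
$$\nabla_\xi F(\xi,0)=A\xi+o(\|\xi\|),\qquad A:=\operatorname{diag}\big(\nabla^2_{ss}F(0),\,2L(d)\big),$$
where $A$ is nonsingular and has index $\mu$.

Consider a point $(\xi,\tau)\ne0$ near the origin. If some $\tau_i>0$, decreasing $\tau_i$ lowers $F$ at a linear rate on a neighborhood of this point. If $\tau=0$, then $\nabla_\xi F\ne0$, and a translation in $\xi$ does the same. By (W2), the point is not critical.

To compute the critical groups, choose linear coordinates $\xi=(\xi',\xi'')$ with $\xi''\in\mathbb R^\mu$ such that
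$$\nabla_\xi F(\xi,0)=(\xi',-\xi'')+o(\|\xi\|).$$
Work in a small product of balls. First shrink $\tau$ linearly to zero, which lowers $F$. Then shrink $\xi'$ linearly to zero. This preserves $\{F\le0\}$, because $F$ decreases while $\|\xi'\|\ge\|\xi''\|/2$ and is nonpositive when $\|\xi'\|\le\|\xi''\|/2$.

Every nonzero point of $\{F\le0\}$ has $\xi''\ne0$, and both deformations keep $\xi''$ fixed. Hence the pair defining the critical groups deformation retracts onto $(D^\mu,D^\mu\setminus\{0\})$, where $D^\mu$ is a $\mu$-dimensional ball. This gives the stated groups. Since one of them is nonzero, the origin is critical. $\square$

**Theorem 5.4** (characterization of critical points and their indices). *Let linear independence hold at a feasible point $\bar x$ of (5.1).*

(a) *For $C^1$ data, $\bar x$ is critical if and only if there are $a,b$ satisfying (5.2) and $w\in N(c(\bar x);\Omega)$ such that*
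$$\nabla f(\bar x)=\nabla q(\bar x)^*a+\nabla g(\bar x)^*b-\nabla c(\bar x)^*w .$$

(b) *For $C^2$ data, a nondegenerate stationary point $\bar x$ is an isolated critical point. Its critical group is $\mathbb F$ in degree $\mu(\bar x)$ and zero in all other degrees.*

**Proof.** Assertion (b) is Lemma 5.3 in the coordinates (5.6). The necessity in (a) follows from Proposition 3.6(a) and Theorems 3.5 and 5.1.

For sufficiency, suppose that (5.7) holds while the weak slope is positive. By (W2) it is also positive in the coordinates (5.6). Choose $(\alpha,\beta)\in\mathcal C^\circ$ close to $(\nabla_uf(0),\nabla_vf(0))$, and a vector $\gamma$ with positive entries close to $\nabla_\tau f(0)$. Put
$$F(s,u,v,\tau):=\|s\|^2+\langle\alpha,u\rangle+\langle\beta,v\rangle+\langle\gamma,\tau\rangle .$$
The Lipschitz constant of $F-f$ near the origin can be made arbitrarily small. By (W1), the origin is then not critical for $F$. This contradicts Lemma 5.3. $\square$

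**Theorem 5.5** (Morse relations and genericity).

(a) *Let the data of (5.1) be $C^2$. Assume the Palais-Smale condition and linear independence at all feasible points. Let $\alpha<\beta$ not be stationary values, and let all stationary points with values in $(\alpha,\beta)$ be nondegenerate. Then there are finitely many such points $x_i$, and*
$$\sum_it^{\mu(x_i)}=\sum_j\dim H_j(\Xi_\beta,\Xi_\alpha)\,t^j+(1+t)R(t)$$
*for a polynomial $R$ with nonnegative integer coefficients.*

(b) *Let the data be $C^\infty$. For almost every constant shift of $(q,g,c)$, linear independence holds at all feasible points. For each such shift and almost every $x^*\in X$, all stationary points of the problem with cost $f+\langle x^*,\cdot\rangle$ are nondegenerate.*

**Proof.** (a) Stationary and critical points coincide by Theorem 5.4(a). Those with values in $[\alpha,\beta]$ form a compact set by the Palais-Smale condition, and they are isolated by Theorem 5.4(b). Hence their number is finite. In view of (3.4), Theorem 2.1(d) applies and gives the identity.

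(b) The set $\Gamma\times\Omega$ is a finite union of submanifolds, obtained by fixing the ranks and the active constraints. Linear independence is transversality of $(q,g,c)$ to these submanifolds. It holds for almost every shift by Sard's theorem.

Fix such a shift and one of the countably many connected components $\Sigma$ of the strata. For almost every $x^*$, the restriction of $f+\langle x^*,\cdot\rangle$ to $\Sigma$ is a Morse function. To handle the other two conditions of Definition 5.2, consider the smooth vector bundle
$$\mathcal B:=\{(x,a,b,w)\colon x\in\Sigma,\ a\circ q(x)=b\circ g(x),\ w_i=0\text{ for inactive }i\}.$$
By transversality, $\dim\mathcal B=\dim X$. Let $\mathcal B'\subset\mathcal B$ be the set on which either $w_i=0$ for some active inequality or $(a_0,b_0)\in\mathcal C\setminus\mathcal C^\circ$.

The operators $e^{L(k)}$ on $V_0$ are exactly the operators $2L(y)^2-L(y^2)$ with $y$ in the interior of the cone of $V_0$ [9]. Thus $\mathcal C^\circ$ is semialgebraic and depends semialgebraically on $(\bar u,\bar v)$. In particular, $\mathcal B'$ is a Borel set. The frontier $\mathcal C\setminus\mathcal C^\circ$ has smaller dimension than $\mathcal C^\circ$ [2], and the linear mapping $(a,b,w)\mapsto(a_0,b_0)$ is surjective on each fiber. So $\mathcal B'$ meets every fiber in a null set, and it is null by Fubini's theorem.

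The image of $\mathcal B'$ under the smooth mapping $(x,a,b,w)\mapsto-E(x;1,a,b,w)$ is therefore null in $X$. For $x^*$ outside this image, the multipliers of every stationary point in $\Sigma$ satisfy the first two conditions of Definition 5.2. $\square$

For symmetric matrices, $V_0$ consists of the symmetric operators on $\ker\bar u\cap\ker\bar v$. Let $m$ be the dimension of this common kernel.

**Corollary 5.6** (semidefinite complementarity). *In this case $\mathcal C$ is the closure of the set of pairs $(a_0,b_0)$ for which $a_0b_0$ has $m$ distinct positive eigenvalues. In particular, $a_0b_0$ has real nonnegative spectrum on $\mathcal C$.*

*Suppose that these eigenvalues are $0<\lambda_1<\dots<\lambda_m$, and let $\xi_j$ be corresponding eigenvectors of $b_0a_0$. Then $(a_0,b_0)\in\mathcal C^\circ$, and the second term in (5.5) equals*
$$\text{(5.8)}\qquad \sum_{j\colon\langle a_0\xi_j,\xi_j\rangle<0}j .$$

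**Proof.** The pairs in $\mathcal C^\circ$ have the form $(ydy,\,y^{-1}dy^{-1})$ with $y$ positive definite. Their product is similar to $d^2$. After an arbitrarily small change of $d$, its eigenvalues are distinct and positive.

Conversely, let the eigenvalues be as stated. Then $a_0\xi_j=\lambda_jb_0^{-1}\xi_j$, so the basis $\{\xi_j\}$ is orthogonal for both forms $a_0$ and $b_0^{-1}$. Scale it so that the matrix $G$ with columns $\xi_j$ satisfies
$$G^\top a_0G=D:=\operatorname{diag}\big(\varepsilon_j\sqrt{\lambda_j}\big),\qquad \varepsilon_j:=\operatorname{sign}\langle a_0\xi_j,\xi_j\rangle .$$
Then $G^\top b_0^{-1}G=D^{-1}$. Write $G^{-\top}=yO$ with $y$ positive definite and $O$ orthogonal, and put $d:=ODO^\top$. This gives $a_0=ydy$ and $b_0=y^{-1}dy^{-1}$.

The eigenvalues of $L(d)$ are $\frac12\big(\varepsilon_i\sqrt{\lambda_i}+\varepsilon_j\sqrt{\lambda_j}\big)$ for $i\le j$. Each of them is nonzero and has the sign $\varepsilon_j$. Counting the negative ones gives (5.8). $\square$

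**Example 5.7** (Clarke stationarity does not imply criticality). Minimize $\langle a,u\rangle+\langle b,v\rangle$ over the complementary pairs $(u,v)$ of positive semidefinite $2\times2$ matrices. Linear independence holds everywhere. For a small $\varepsilon>0$ put
$$p:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad b_\delta:=\begin{pmatrix}1/2&\varepsilon\\ \varepsilon&-\delta\end{pmatrix},\qquad a_\delta:=p-b_\delta .$$
For $\delta=1/4$ and $\delta=3/4$, the eigenvalues of $a_\delta b_\delta$ are real and close to $1/4$ and $3/16$. Both pairs therefore belong to $\mathcal C$.

Clarke's rule for the equation $u=P(u-v)$ declares the origin stationary when $b\in\partial P(0)(a+b)$, where $\partial P(0)$ is the generalized Jacobian. By the mean value theorem, the convex set $\partial P(0)p$ contains $b_{1/4}$ and $b_{3/4}$. Hence it contains $b_{1/2}$. The pair $(a,b)=(a_{1/2},b_{1/2})$ thus satisfies Clarke's rule, and it also satisfies the trace condition of [7].

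However, the eigenvalues of $ab$ are $\frac14-\varepsilon^2\pm i\varepsilon$. By Theorem 5.4 and Corollary 5.6, the origin is not critical.

**Remark 5.8** (some particular cases). For $K=\mathbb R^n_+$, condition (5.2) is the usual C-stationarity, with $a_ib_i\ge0$ on the biactive set. The second term in (5.5) counts the biactive pairs of negative multipliers, so we recover the index of [12].

For semidefinite constraints, the signs of the multipliers do not determine the index. The pairs $a_0=b_0=\operatorname{diag}(2,-1)$ and $a_0=b_0=\operatorname{diag}(1,-2)$ contribute $1$ and $2$, respectively.

Finally, the cone (5.2) cannot be replaced by a smaller closed set. Take $(a,b)$ satisfying (5.2) with $(a_0,b_0)\in\mathcal C^\circ$; such pairs are dense in the cone. For large $\omega$, the function
$$\langle a,u\rangle+\langle b,v\rangle+\omega\|(u,v)-(\bar u,\bar v)\|^2$$
has a nondegenerate stationary point on $\Gamma$ at $(\bar u,\bar v)$ with multipliers $(a,b)$. By Theorem 5.4(b), it has a nonzero critical group there.
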